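# Convex approximations of mixed-integer CVaR recourse models without unimodality: a sharp tail threshold for almost every batch size

Claude

*Autonomous unpublished manuscript*

**Abstract**

For simple integer recourse models with a conditional value-at-risk (CVaR) objective, van Beesten (2017) showed that the error of a convex approximation vanishes with the tail probability if the right-hand side has a positive unimodal density with power-law tails. We determine how much of this survives an arbitrary bounded perturbation of the right-hand side, such as rounding. For complete mixed-integer recourse with an integer recourse matrix and a nonzero LP value function, the error still vanishes for almost every batch size, provided that the unperturbed density satisfies $\|\nabla\log f_0(x)\|=O(\|x\|^{\nu-1})$ with $\nu<1/2$. This fails for $\nu=1/2$. For one-dimensional simple integer recourse and a symmetric distribution whose hazard rate $h$ decreases regularly to zero, the conclusion holds for all bounded perturbations if and only if $\int^\infty h^2<\infty$. Otherwise, an arbitrarily small perturbation keeps the error of every convex approximation from tending to zero, at every batch size. In this setting we also find the worst-case Hausdorff dimension of the exceptional batch sizes and the worst-case exponent of convergence. For power-law tails, this exponent is half of that in the unimodal bound.

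**Key words:** stochastic programming, conditional value-at-risk, integer recourse, convex approximations, heavy tails, uniform distribution modulo one

## 1 Introduction.

Corrective actions often come in batches, such as truckloads or production runs. This makes recourse models non-convex. Uncertainty can offset the problem, because rounding effects tend to average out over many outcomes. A strongly risk-averse decision maker, however, averages only over the worst outcomes. We ask how heavy the tails must be for this average to remove the non-convexity.

We study the problem $\min_{x\in X}\{cx+Q_{\beta,b}(Tx)\}$, where

$$Q_{\beta,b}(z):=\mathrm{CVaR}_\beta[v_b(\omega-z)],\qquad z\in\mathbb R^m,$$

$\mathrm{CVaR}_\beta[Y]:=\min_\alpha\{\alpha+\beta^{-1}\mathbb E[(Y-\alpha)^+]\}$, and

$$v_b(s):=\min_y\{qy:\ Wy=s,\ y\in(b\mathbb Z_+)^{n_2}\times\mathbb R_+^{n_3}\}.\tag{1}$$

Here $\beta\in(0,1)$ is the tail probability and $b>0$ is the batch size. With $v:=v_1$ we have $v_b(s)=bv(s/b)$. A convex approximation $\hat v$ of $v$ yields $\hat v_b(s):=b\hat v(s/b)$ and the convex function $\hat Q_{\beta,b}(z):=\mathrm{CVaR}_\beta[\hat v_b(\omega-z)]$. We consider the two errors

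$$\mathcal E_\beta(b):=\|Q_{\beta,b}-\hat Q_{\beta,b}\|_\infty,\qquad \mathcal D_\beta(b):=\inf_{g\text{ convex}}\|Q_{\beta,b}-g\|_\infty\le\mathcal E_\beta(b).$$

Our upper bounds concern $\mathcal E_\beta$. Our lower bounds concern $\mathcal D_\beta$, so they apply to every convex approximation.

Error bounds in this area rest on the variation of a density. For expected costs, see Klein Haneveld et al. (2006), Romeijnders, van der Vlerk et al. (2016) and Romeijnders, Schultz et al. (2016), with refinements by van der Laan et al. (2018) and Kryeziu (2026). Van Beesten (2017) carries the approach over to CVaR, and van Beesten and Romeijnders (2020) and van Beesten et al. (2024) develop it further. An exception is the Wasserstein bound of van Beesten et al. (2022), which allows discrete distributions but concerns expected simple integer recourse costs.

Our starting point is Proposition 5 of van Beesten (2017). For one-dimensional simple integer recourse, it states that $\mathcal E_\beta(1)\to0$ as $\beta\downarrow0$ if $\omega$ has a positive unimodal density with power-law tails. Unimodality is a strong requirement here, since it controls the distribution within single batches arbitrarily far into the tail. If demand is rounded or clusters at popular order sizes, the argument no longer applies. The conclusion may fail too, as it does for integer demand and $b=1$.

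We show that such failures are confined to a null set of batch sizes, up to a sharp threshold on the tail.

- For general mixed-integer recourse, $\mathcal E_\beta(b)\to0$ for almost every $b$ if the concentration of the tails on hyperslices is summable over dyadic risk levels (Theorem 1). No density is needed. The result covers every bounded perturbation of a multivariate Student distribution with finite mean.
- For simple integer recourse and bounded perturbations of a symmetric distribution with a regular hazard rate $h$ (Assumption 2), the exact condition is $\int^\infty h^2<\infty$. Thus the threshold lies at the tail $e^{-\sqrt x}$. The integrals $\int^\infty h^{1+d}$ determine the worst-case dimension of the exceptional set (Theorem 2) and the worst-case exponent of convergence (Theorem 3).
- Power-law asymptotics alone do not suffice. They are compatible with failure at almost every batch size (Example 1).

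The methods come from the metric theory of uniform distribution. The mean-square argument goes back to Weyl (1916) and Davenport et al. (1963). Exceptional sets and rates for dilated sequences are studied by Erdős and Taylor (1957) and Baker (1981), and extremal sequences are constructed by Ruzsa (1983) and Berkes and Philipp (1994). Wilms and Brands (1994) give conditions under which sample maxima become uniform modulo one. The tail $e^{-\sqrt x}$ is also a known threshold in queueing, for a different reason (Jelenković et al., 2004).

Section 2 collects two tools. Section 3 treats general mixed-integer recourse, Section 4 proves the sharp results for simple integer recourse, and Section 5 discusses their scope. We assume throughout that

(i) $W$ is an integer matrix and $v$ is finite everywhere;

(ii) the value function $v^{LP}$ of the LP-relaxation is not identically zero;

(iii) $\mathbb E\|\omega\|<\infty$, where $\|\cdot\|$ is the Euclidean norm.

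## 2 Preliminaries: tail weights and a mean-square estimate.

Let $\mathrm{VaR}_\beta[Y]:=\min\{t:\mathbb P\{Y>t\}\le\beta\}$. A *tail weight* of an integrable random variable $Y$ is a random variable $\eta\in[0,1]$ with mean $\beta$ that equals 1 on $\{Y>\mathrm{VaR}_\beta[Y]\}$ and 0 on $\{Y<\mathrm{VaR}_\beta[Y]\}$. Tail weights exist, and they attain the maximum in the dual formula

$$\mathrm{CVaR}_\beta[Y]=\max\{\beta^{-1}\mathbb E[Y\eta]:\ 0\le\eta\le1,\ \mathbb E\eta=\beta\}$$

(see Föllmer and Schied, 2016). Hence, if $\eta$ and $\hat\eta$ are tail weights of $Y$ and $\hat Y$, then

$$\beta^{-1}\mathbb E[(Y-\hat Y)\hat\eta]\le\mathrm{CVaR}_\beta[Y]-\mathrm{CVaR}_\beta[\hat Y]\le\beta^{-1}\mathbb E[(Y-\hat Y)\eta].\tag{2}$$

The following standard estimate takes the place of total variation bounds. We write $\mathrm e(x):=\exp(2\pi\mathrm ix)$.

**Lemma 1** *Let $Y$ be a random variable and $A$ an event such that $\mathbb P(A\cap\{Y\in I\})\le\kappa$ for every closed interval $I$ of length one. Then, for $R\ge1$,*

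$$\int_0^R\big|\mathbb E[\mathrm e(\tau Y)1_A]\big|^2d\tau\le3e^\pi R\,\kappa\,\mathbb P(A).$$

**Proof.** Bound the indicator of $[0,R]$ by $e^{\pi-\pi\tau^2/R^2}$, expand the square and integrate over $\tau\in\mathbb R$. This gives the upper bound $e^\pi R\,\mathbb E[e^{-\pi R^2(Y-Y')^2}1_A1_{A'}]$, where $(Y',A')$ is an independent copy of $(Y,A)$. For fixed $y$, we have $\mathbb E[e^{-\pi R^2(Y-y)^2}1_A]\le2\kappa\sum_{n\ge0}e^{-\pi n^2}\le3\kappa$. ∎

## 3 Mixed-integer CVaR models without a density.

We first write the approximation error of the value function in terms of periodic functions. Next, we show that these average out in the tails for almost every batch size.

### 3.1 The value function and its convex approximation.

A *hyperslice* of width $w$ is a set $\{x:t\le ax\le t+w\}$ with $\|a\|=1$. The following facts are due to Romeijnders, Schultz et al. (2016); see also van Beesten (2017, Section 3).

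**Lemma 2** *There are dual feasible bases $B^k$, $k=1,\dots,K$, whose cones $\Lambda^k:=B^k\mathbb R^m_+$ cover $\mathbb R^m$ and have disjoint interiors, translates $C^k\subset\operatorname{int}\Lambda^k$ of these cones, an integer $p\ge1$, and bounded $p\mathbb Z^m$-periodic functions $\psi^k\ge0$ with means $\Gamma^k$, such that the following hold with $\lambda^k:=q_{B^k}(B^k)^{-1}$.*

*(a) $v^{LP}(s)=\max_k\lambda^ks$, the maximum is attained by $k$ on $\Lambda^k$, and $v-v^{LP}$ is nonnegative and bounded.*

*(b) $v(s)\ge\lambda^ks+\psi^k(s)$ for all $s$, with equality on $C^k$. If $\lambda^k=\lambda^l$, then $\psi^k=\psi^l$.*

*(c) $\max_l\{\lambda^ls+\Gamma^l\}=\lambda^ks+\Gamma^k$ on $C^k$.*

*(d) Finitely many hyperslices cover $\mathbb R^m\setminus\bigcup_kC^k$.*

Let $\mathcal K:=\{k:\lambda^k\ne0\}$, which is nonempty by (ii). If there are indices outside $\mathcal K$, they share one periodic function $\psi^0$, and we put $r:=\sup\psi^0$. Otherwise, we put $r:=-\infty$.

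**Definition 1** The approximating value function is

$$\hat v(s):=\max\Big\{r,\ \max_{k\in\mathcal K}(\lambda^ks+\Gamma^k)\Big\}.$$

If all $\lambda^k$ are nonzero, this is the shifted LP-relaxation used by van Beesten (2017). He observes that a zero vertex needs separate treatment. We give it the supremum of $\psi^0$, since only the largest values matter when $\beta$ is small.

**Lemma 3** *Let $\bar v:=\max\{v,r\}$ and $\ell(s):=\max_{k\in\mathcal K}\lambda^ks$.*

*(a) Each $\psi^k$ is lower semicontinuous and Riemann integrable.*

*(b) Both $\bar v$ and $\hat v$ are at least $\ell$. For some $\gamma>0$, both are at most $\ell+\gamma$ wherever they differ.*

*(c) Outside a finite union $\mathcal N$ of hyperslices, $\bar v-\hat v=\sum_{k\in\mathcal K}(\psi^k-\Gamma^k)1_{C^k}$.*

**Proof.** (a) Some optimal solution of (1) lies within a fixed distance of an optimal basic solution of the LP-relaxation (Cook et al., 1986). So on a bounded set, $v$ is the minimum of finitely many LP value functions, one for each relevant integer part. Each of these is continuous on a closed polyhedron and $+\infty$ outside it. Hence, $v$ is lower semicontinuous and almost everywhere continuous. The claim follows because the interior of $C^k$ contains a period cube.

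If $r=-\infty$, then (b) and (c) are immediate from Lemma 2. Suppose therefore that $k_0\notin\mathcal K$, so that $v^{LP}=\max\{\ell,0\}$.

(b) Choose a ball in $C^{k_0}$ whose radius is the sum of the norms of the columns of $W$, and let $s_0$ be its center. If $\ell(s)<-\ell(-s_0)$, then $\ell(s-s_0)<0$. Since $\ell\ge0$ on $\Lambda^k$ for $k\in\mathcal K$, we can write $s-s_0=B^ly$ with $y\ge0$ and $l\notin\mathcal K$. The columns of $B^l$ have zero cost, and $s-B^l\lfloor y\rfloor$ lies in the ball. Thus $v(s)\le v(s-B^l\lfloor y\rfloor)\le r$.

It follows that $\bar v=\hat v=r$ wherever $\ell$ is below a suitable constant. On the remaining set, $v^{LP}-\ell$ and $r-\ell$ are bounded above, which gives the upper bound. The lower bound follows from $v\ge v^{LP}$ and $\Gamma^k\ge0$.

(c) On $C^k$ with $k\notin\mathcal K$, both functions equal $r$ by Lemma 2(b) and (c). On $C^k$ with $k\in\mathcal K$, they equal $\lambda^ks+\psi^k(s)$ and $\lambda^ks+\Gamma^k$, except possibly where $0\le\lambda^ks\le r$. Add these hyperslices to those of Lemma 2(d). ∎

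### 3.2 Equidistribution in the tails.

We measure the spread of a tail by the largest share of it that fits in one hyperslice.

**Definition 2** For $k\in\mathcal K$ and $j\ge1$, let $t_j^k:=\mathrm{VaR}_{2^{-j}}[\lambda^k\omega]$ and $H_j^k:=\{x:\lambda^kx\ge t_j^k\}$. Let $\mu_j^k$ be the distribution of $\omega$ given $\omega\in H_j^k$. The *tail concentration* is

$$\kappa_j:=\max_{k\in\mathcal K}\ \sup\{\mu_j^k(S):\ S\text{ a hyperslice of width one}\}.$$

**Assumption 1** $\sum_j\kappa_j<\infty$.

Fix $k\in\mathcal K$. Let $a_1,\dots,a_m$ be the rows of $(B^k)^{-1}$ and let $a_{m+1}:=\lambda^k$. Denote by $\mathcal P^k$ the family of sets $\{x:a_ix\in I_i,\ i=1,\dots,m+1\}$, where the $I_i$ are arbitrary intervals.

**Lemma 4** *Under Assumption 1, almost every $b>0$ has the following property. For every $k\in\mathcal K$ and every Riemann integrable $p\mathbb Z^m$-periodic function $\varphi$ with mean zero,*

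$$\sup_{z\in\mathbb R^m}\ \sup_{P\in\mathcal P^k}\Big|\int_P\varphi\Big(\frac{x-z}b\Big)\,d\mu_j^k(x)\Big|\to0\qquad(j\to\infty).$$

**Proof.** Fix $k$, a vector $n\in\mathbb Z^m\setminus\{0\}$ and an integer $N\ge2$. For each $j$ and $i$, cut the real line at the $l/N$-quantiles of $a_ix$ under $\mu_j^k$, for $l=1,\dots,N-1$. This produces at most $N-1$ points and $N$ open intervals, and each interval has mass at most $1/N$. Together, these cuts divide $\mathbb R^m$ into at most $(2N)^{m+1}$ cells. Every $P\in\mathcal P^k$ is a union of cells up to a set of mass $2(m+1)/N$.

Since $\|n\|\ge1$, Lemma 1 applies to $Y=n^Tx$ with $\kappa=\kappa_j$. For every $R\ge1$ it gives

$$\sum_j\ \sum_{\text{cells }A}\ \int_0^R\Big|\int_A\mathrm e(\tau n^Tx)\,d\mu_j^k\Big|^2d\tau\le3e^\pi R\sum_j\kappa_j<\infty .$$

So for almost every $\tau>0$, the integrals over the cells tend to zero uniformly as $j\to\infty$. We discard the exceptional null sets for all $k$, $n$ and $N$, and let $N\to\infty$. For almost every $\tau$, this yields

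$$\sup_{P\in\mathcal P^k}\Big|\int_P\mathrm e(\tau n^Tx)\,d\mu_j^k\Big|\to0\qquad\text{for all }k\in\mathcal K,\ n\ne0 .$$

For $b=1/(p\tau)$, this proves the claim for trigonometric polynomials, since $z$ only changes the phases of their coefficients. A general $\varphi$ lies between two trigonometric polynomials whose means are arbitrarily close to zero. ∎

### 3.3 Convergence for almost every batch size.

It remains to show that, for every $z$, the outcomes contributing to the error lie in the half-spaces $H_j^k$.

**Theorem 1** *Consider the model (1) and the approximation of Definition 1. Under Assumption 1, $\lim_{\beta\downarrow0}\mathcal E_\beta(b)=0$ for almost every $b>0$.*

**Proof.** Let $b$ have the property of Lemma 4. Replacing $\omega$ by $\omega/b$ multiplies $\kappa_j$ by at most $\lceil b\rceil$, so we may assume that $b=1$.

The boundary of $H_j^k$ has $\mu_j^k$-mass at most $\kappa_j$. Hence, $2^{-j}\le\mathbb P\{\omega\in H_j^k\}\le2^{1-j}$ for large $j$. Moreover, $\mu_j^k\{t_j^k\le\lambda^kx\le t_{j+1}^k\}\ge1/2$. Since $\kappa_j\to0$, this forces $t_{j+1}^k-t_j^k\ge\gamma$ for large $j$, with $\gamma$ as in Lemma 3.

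We first compare $\bar v$ with $\hat v$. Let $2^{-j-2}<\beta\le2^{-j-1}$ with $j$ large, let $z\in\mathbb R^m$, and write $\tilde\omega:=\omega-z$. Let $Y$ be either $\bar v(\tilde\omega)$ or $\hat v(\tilde\omega)$, with tail weight $\eta$ and $\alpha:=\mathrm{VaR}_\beta[Y]$. From $Y\ge\lambda^k\tilde\omega$ we obtain $\alpha+\lambda^kz\ge t_{j+1}^k\ge t_j^k+\gamma$. Thus, for $k\in\mathcal K$,

$$\lambda^k\tilde\omega\ge\alpha-\gamma\quad\Longrightarrow\quad\omega\in H_j^k.\tag{3}$$

Consider the uniformly bounded random variables

$$Z:=(\bar v-\hat v)(\tilde\omega)\,\eta,\qquad Z':=\sum_{k\in\mathcal K}(\psi^k(\tilde\omega)-\Gamma^k)\,1\{\tilde\omega\in C^k,\ \lambda^k\tilde\omega>\alpha\}.$$

By Lemma 3, both vanish if $\ell(\tilde\omega)<\alpha-\gamma$, and they coincide if $\ell(\tilde\omega)>\alpha$ and $\tilde\omega\notin\mathcal N$. In every other case, $\omega$ lies in some $H_j^k$ by (3), and $\tilde\omega$ lies in $\mathcal N$ or in a set $\{s:\alpha-\gamma\le\lambda^ls\le\alpha\}$ with $l\in\mathcal K$. The number and widths of these hyperslices are fixed, so $\mathbb E|Z-Z'|=O(2^{-j}\kappa_j)$.

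Again by (3), the $k$th term of $Z'$ has expectation

$$\mathbb P\{\omega\in H_j^k\}\int_P(\psi^k(x-z)-\Gamma^k)\,d\mu_j^k(x)$$

for some $P\in\mathcal P^k$. By Lemma 4, this is $o(2^{-j})$. Hence $\mathbb EZ=o(\beta)$ uniformly in $z$, and (2) shows that $\mathrm{CVaR}_\beta[\bar v(\tilde\omega)]-\hat Q_{\beta,1}(z)\to0$ uniformly in $z$.

If $r=-\infty$, we are done. Otherwise, let $\varepsilon>0$. The periodic set $\{\psi^0>r-\varepsilon\}$ is open and nonempty. So it supports a continuous periodic function $\chi$ with values in $[0,1]$ and positive mean. Apply Lemma 4 to $\chi$ minus its mean, with $P=\mathbb R^m$ and one sufficiently large $j$. Since $v\ge\psi^0$, we find $\beta_0>0$ such that $\mathbb P\{v(\tilde\omega)>r-\varepsilon\}\ge\beta_0$ for all $z$. For $\beta<\beta_0$ it follows that

$$\mathrm{CVaR}_\beta[\bar v(\tilde\omega)]\ge Q_{\beta,1}(z)=\mathrm{CVaR}_\beta[\max\{v(\tilde\omega),r-\varepsilon\}]\ge\mathrm{CVaR}_\beta[\bar v(\tilde\omega)]-\varepsilon .$$

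As $\varepsilon$ is arbitrary, the proof is complete. ∎

**Definition 3** A random vector $\omega$ is a *$\delta$-perturbation* of $\omega_0$ if $\|\omega-\omega_0\|\le\delta$ almost surely. It is a *bounded perturbation* if this holds for some finite $\delta$. The difference $\omega-\omega_0$ may depend on $\omega_0$ in any way.

**Corollary 1** *Let $\omega_0$ be integrable. Suppose that outside a bounded set its density $f_0$ is positive and differentiable, with $\|\nabla\log f_0(x)\|=O(\|x\|^{\nu-1})$ for some $0<\nu<1/2$. Then, for every model (1) and every bounded perturbation $\omega$ of $\omega_0$, we have $\mathcal E_\beta(b)\to0$ for almost every $b$.*

**Proof.** Let $\omega$ be a $\delta$-perturbation. Fix $k\in\mathcal K$ and write $H_j^k=\{\lambda x\ge t\}$ with $\|\lambda\|=1$. Note that $t\to\infty$ with $j$. Integrating the gradient bound along rays gives $f_0(x)\ge\exp(-C\|x\|^\nu)$ for large $\|x\|$. Hence,

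$$2^{-j}\ge\mathbb P\{\lambda\omega_0>t+\delta\}\ge\exp(-C't^\nu),$$

so $t$ is at least a constant times $j^{1/\nu}$.

Let $S$ be a hyperslice of width one, with its unit normal $a$ oriented so that $\lambda a^T\ge0$. If $\omega\in S\cap H_j^k$, then $\omega_0$ lies in the set $A$ of points $x$ within distance $\delta$ of $S$ that satisfy $\lambda x\ge t-\delta$. The translates

$$A+2\delta\lambda^T+l(2+2\delta)a^T,\qquad l=0,1,\dots,\lfloor t^{1-\nu}\rfloor,$$

are disjoint, and $\omega\in H_j^k$ whenever $\omega_0$ lies in one of them. Each translation has length $O(t^{1-\nu})$ and stays within $\{\|x\|\ge t-\delta\}$, so it changes $f_0$ by a bounded factor. Therefore $\mu_j^k(S)=O(t^{\nu-1})$, uniformly in $S$. This gives $\kappa_j=O(j^{-(1-\nu)/\nu})$, which is summable. ∎

## 4 Simple integer CVaR models under bounded perturbations.

We now show that Assumption 1 and the exponent $1/2$ are sharp. As in van Beesten (2017, Section 4), let

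$$v(s)=q^+\lceil s\rceil^++q^-\lfloor s\rfloor^-,\qquad\hat v(s)=q^+(s+\tfrac12)^++q^-(s-\tfrac12)^-,\qquad s\in\mathbb R.$$

By reflection we may assume that $q^+\ge q^-\ge0$ and $q^+>0$. For $q^-=0$, these are the model (1) with $W=(1,-1)$ and the approximation of Definition 1.

With $\phi(s):=\lceil s\rceil-s-\frac12$, the difference $v-\hat v$ equals $q^+\phi(s)$ for $s\ge\frac12$ and $q^-\phi(-s)$ for $s\le-\frac12$. Also, $|v(s)-\hat v(s)|\le q^+/2$ for $s\ne0$. So every continuous distribution satisfies the trivial bound $\mathcal E_\beta(b)\le q^+b/2$.

### 4.1 Error bounds in terms of the quantile function.

Let $G(u):=\mathrm{VaR}_u[\omega]$. This function is non-increasing, and we may represent $\omega$ as $G(u)$ with $u$ uniform on $(0,1)$. Our lower bound holds for any integrable $\omega$.

**Lemma 5** *Let $0<\beta'<\beta<1$. Suppose that $G(u)/b$ lies, modulo one, in a fixed interval of length $\varepsilon$ for all $u$ in a subset of $(\beta',\beta]$ of measure $w$. Then*

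$$\max\{\mathcal D_\beta(b),\mathcal D_{\beta'}(b)\}\ge\frac{q^+b}2\cdot\frac{w-\varepsilon(\beta-\beta')}{\beta+\beta'} .$$

**Proof.** Put $\Phi_\beta(y):=\int_0^\beta\phi(G(u)/b-y)\,du$. Since $v(s)=\max\{q^+\lceil s\rceil,q^-\lceil-s\rceil\}$, the random variables $v_b(\omega-z+nb)-q^+nb$ converge in $L^1$ to $q^+b\lceil(\omega-z)/b\rceil$ as the integer $n$ tends to infinity. The limit has tail weight $1_{(0,\beta]}$. By (2), the function $\tilde Q(z):=Q_{\beta,b}(z)+q^+z$ therefore satisfies

$$\lim_{n\to\infty}\tilde Q(z-nb)=\text{const}+\frac{q^+b}\beta\,\Phi_\beta(z/b).$$

A convex function $g$ at finite distance from $\tilde Q$ is monotone near $-\infty$ and bounded along the points $-nb$. So it has a finite limit at $-\infty$, and the right-hand side above stays within $\|\tilde Q-g\|_\infty$ of that limit. Writing $\operatorname{osc}$ for supremum minus infimum, we obtain $q^+b\operatorname{osc}\Phi_\beta\le2\beta\mathcal D_\beta(b)$. The same holds for $\beta'$.

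Choose $y_1<y_2$ such that $(y_1,y_2]$ contains the given interval. The difference

$$\phi(x-y_1)-\phi(x-y_2)=\lceil x-y_1\rceil-\lceil x-y_2\rceil-(y_2-y_1)$$

is at least $-(y_2-y_1)$ for all $x$, and at least $1-(y_2-y_1)$ for $x\in(y_1,y_2]+\mathbb Z$. Letting $y_2-y_1\downarrow\varepsilon$ gives $\operatorname{osc}(\Phi_\beta-\Phi_{\beta'})\ge w-\varepsilon(\beta-\beta')$. The result follows by subadditivity of the oscillation. ∎

For upper bounds we fix a reference distribution.

**Assumption 2** The random variable $\omega_0$ is symmetric and integrable, with density $f_0$ and hazard rate $h(x):=f_0(x)/\mathbb P\{\omega_0>x\}$. On some half-line $[x_0,\infty)$, $h$ is positive and $1/h$ is non-decreasing, unbounded and Lipschitz continuous.

Examples are Student and Pareto tails with finite mean, lognormal tails, and Weibull tails $\exp(-x^\nu)$ with $0<\nu<1$. Until Example 1, $\omega$ is a $\delta$-perturbation of $\omega_0$. Constants $C$ may depend on $\omega_0$ and $\delta$, and indices $j$ are taken sufficiently large. Write

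$$G_0(u):=\mathrm{VaR}_u[\omega_0],\quad h^*(u):=h(G_0(u)),\quad h_j:=h^*(2^{-j}),\quad J_j:=(2^{-j-1},2^{-j}].$$

Then $|G-G_0|\le\delta$ and $h_j\downarrow0$. If $L$ is the Lipschitz constant of $1/h$, then for small $u$,

$$G_0'(u)=-\frac1{u\,h^*(u)},\qquad 2^{-L}h_j\le h_{j+1}\le h_j.\tag{4}$$

The second statement holds because the first gives $0\le(\log h^*)'(u)\le L/u$ almost everywhere. Substituting $x=G_0(u)$ shows that, for $d\ge0$,

$$I_d:=\int_{x_0}^\infty h(x)^{1+d}\,dx<\infty\quad\Longleftrightarrow\quad\sum_jh_j^d<\infty.\tag{5}$$

By (4), the set $G(J_j)$ has diameter at most $C/h_j$. Moreover, $\{u\in J_j:G(u)\in I\}$ has measure at most $C2^{-j}h_j$ for every interval $I$ of length one. For an interval $J\subset J_j$, define $S_J(\tau):=2^j\int_J\mathrm e(\tau G(u))\,du$. Lemma 1 gives

$$\int_0^R|S_J(\tau)|^2d\tau\le CR\,h_j\,2^j|J|,\qquad R\ge1.\tag{6}$$

By the symmetry of $\omega_0$, all of this also holds for $-\omega$. Let $M_j(\tau)$ be the supremum of $|S_J(\tau)|$ over all intervals $J\subset J_j$ and both choices $\pm\omega$. When estimating $M_j$, it suffices to treat $\omega$. Finally, put

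$$V_j(\tau):=\inf_{N\ge1}\Big\{\frac1N+\sum_{n=1}^N\frac{M_j(n\tau)}n\Big\}.$$

**Lemma 6** *For every $b>0$ there is a constant $C_b$ such that, for large $j$ and $\beta\in J_j$,*

$$\mathcal E_\beta(b)\le C_b\sup_{i\ge j}\,\big(h_i+V_i(1/b)\big).$$

**Proof.** The functions $u\mapsto v_b(G(u)-z)$ and $u\mapsto\hat v_b(G(u)-z)$ have intervals as sublevel sets. So each has a tail weight that is the indicator of $(0,p_1)\cup(1-p_2,1)$, with $p_1+p_2=\beta$. By (2), it suffices to bound the integral of $(v_b-\hat v_b)(G(u)-z)$ over these two intervals. We treat the first; the second is the same with $-\omega$.

For $i\ge j$, split $J_i\cap(0,p_1)$ into three intervals, according to whether $G-z\ge b/2$, $|G-z|<b/2$, or $G-z\le-b/2$. The middle one contributes $O(2^{-i}h_i)$. On the other two, the integrand is $q^\pm b\,\phi(\pm(G-z)/b)$.

By Vaaler (1985), for every $N$ the function $\phi$ lies between two trigonometric polynomials of degree $N$ whose constant terms have modulus at most $1/N$ and whose $n$th coefficients have modulus at most $1/|n|$. Hence, these two intervals contribute $O(2^{-i}V_i(1/b))$, uniformly in $z$. Now sum over $i\ge j$ and divide by $\beta>2^{-j-1}$. ∎

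### 4.2 Tuning a part of the tail to a batch size.

Our counterexamples move the mass of a quantile interval $J=(\beta',\beta]$ towards a grid. We take $\beta$ so small that $G_0(\beta)\ge x_0$.

To *tune* $J$ to a frequency $\tau_0>0$ with accuracy $\varepsilon\in(0,1)$, put $\varrho:=\min\{\delta,1/(2\tau_0)\}$. The *core* of a grid point $g\in\tau_0^{-1}\mathbb Z$ is the set $\{x:|x-g|\le(1-\varepsilon)\varrho\}$. On every interval $[g-\varrho,g+\varrho]$ contained in $G_0(J)$, define $\Theta$ to be the continuous map that fixes the endpoints, equals $g+\varepsilon(x-g)$ on the core, and is linear on the two remaining pieces.

We will tune a sequence of disjoint intervals that accumulate only at zero, and let $\Theta$ be the identity elsewhere. Then $\Theta$ is an increasing homeomorphism, $\omega:=\Theta(\omega_0)$ is a $\delta$-perturbation, and $G=\Theta\circ G_0$.

**Lemma 7** *Suppose that $J=(\beta',\beta]$ is tuned to $\tau_0$ with accuracy $\varepsilon$. If $|1/b-\tau_0|\le\varepsilon/|G_0(J)|$, then*

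$$\max\{\mathcal D_\beta(b),\mathcal D_{\beta'}(b)\}\ge\frac{q^+b}2\Big[\big(\min\{2\delta\tau_0,1\}-3\varepsilon\big)\frac{\beta-\beta'}{\beta+\beta'}-\frac{3h^*(\beta)}{\tau_0}\Big].$$

**Proof.** The union $U$ of all cores has period $1/\tau_0$ and fills a fraction $w_0\ge\min\{2\delta\tau_0,1\}-\varepsilon$ of each period. On $G_0(J)$, the density $f_0$ is non-increasing and at most $\beta h^*(\beta)$. By the second mean value theorem,

$$\Big|\int_{G_0(J)}(1_U-w_0)f_0\,dx\Big|\le\beta h^*(\beta)/\tau_0 .$$

At most two cores meet $G_0(J)$ without being contracted. So the contracted cores carry mass $w\ge w_0(\beta-\beta')-3\beta h^*(\beta)/\tau_0$.

For the corresponding $u\in J$, the number $\tau_0G(u)$ is within $\varepsilon/2$ of an integer. In addition, $(1/b-\tau_0)G(u)$ varies by at most $\varepsilon$ over $J$. Hence Lemma 5 applies with an interval of length $2\varepsilon$. ∎

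**Remark 1** The perturbation has a density $f$, which is positive wherever $f_0$ is. On each altered interval, $f$ consists of three monotone pieces bounded by $f_0(g-\varrho)/\varepsilon$. Hence, alterations to the right of a point $x_1\ge x_0$, with $\varepsilon\ge\varepsilon_0$ and $\varrho\ge\varrho_0$, contribute at most

$$\frac8{\varepsilon_0}\Big(f_0(x_1)+\frac{\mathbb P\{\omega_0>x_1\}}{2\varrho_0}\Big)$$

to the total variation of $f-f_0$. This tends to zero as $x_1\to\infty$. The constructions below proceed in stages, each of which has its own $\varepsilon_0$ and $\varrho_0$ and can start arbitrarily far out. So the total variation of $f-f_0$ can be made arbitrarily small.

### 4.3 The exact threshold.

A dyadic part of the tail can be tuned to a window of frequencies of length about $h_j$. The next result shows that, up to constants, no perturbation affects more frequencies than this. We write $\mathcal H^d$ for $d$-dimensional Hausdorff measure.

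**Theorem 2** *Suppose that Assumption 2 holds and let $0<d\le1$.*

*(a) If $I_d<\infty$, then for every bounded perturbation of $\omega_0$ we have $\lim_{\beta\downarrow0}\mathcal E_\beta(b)=0$ for all $b$ outside a set of $\mathcal H^d$-measure zero.*

*(b) If $I_d=\infty$, then for every $\delta>0$ there is a $\delta$-perturbation of $\omega_0$, with a density as in Remark 1, for which*

$$\limsup_{\beta\downarrow0}\mathcal D_\beta(b)\ge q^+\min\{\delta,b/2\}\tag{7}$$

*holds for every $b>0$ if $d=1$, and for a set of $b$ of infinite $\mathcal H^d$-measure if $d<1$.*

**Proof.** (a) Fix $R\ge1$ and $\varepsilon>0$. Divide $J_j$ into $N:=\lceil2/\varepsilon\rceil$ equal intervals. If $M_j(\tau)>\varepsilon$, then one of these intervals $J$ satisfies $|S_J(\tau)|>\varepsilon':=\varepsilon/(2N)$.

Since $G(J_j)$ has diameter at most $C/h_j$, the function $|S_J|$ has Lipschitz constant $O(1/h_j)$. So $|S_J|>\varepsilon'/2$ on $[\tau,\tau+c_1h_j]$, for some $c_1>0$ independent of $j$. By (6), any $c_1h_j$-separated set of such points $\tau\in[0,R]$ has bounded cardinality. Thus $\{\tau\in[0,R]:M_j(\tau)>\varepsilon\}$ is covered by a bounded number of intervals of length $2c_1h_j$.

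By (5), the set of points that lie in infinitely many of these covers has $\mathcal H^d$-measure zero. Taking countable unions over $R$ and $\varepsilon$, we see that $M_j(\tau)\to0$ outside an $\mathcal H^d$-null set. The maps $\tau\mapsto n/\tau$ are locally Lipschitz on $(0,\infty)$. So for all $b$ outside an $\mathcal H^d$-null set, $M_j(n/b)\to0$ for every $n\ge1$. Then $V_j(1/b)\to0$, and Lemma 6 applies.

(b) We proceed in stages $n=2,3,\dots$. Stage $n$ uses accuracy $1/n$ and intervals $J=(2^{-j-n},2^{-j}]$, where $j$ is a multiple of $n$. By (4), $|G_0(J)|\le C_n/h_j$ for some $C_n\ge1$. Put $\rho_j:=h_j/(nC_n)$.

By (5) and the monotonicity of $h_j$, the series $\sum\rho_j^d$ diverges along the multiples of $n$. So we can select finitely many such $j$, all arbitrarily large, and centers $\tau_j\in[1/n,n]$, such that the intervals $(\tau_j-\rho_j^d,\tau_j+\rho_j^d)$ cover $[1/n,n]$. We take these $j$ so large that $h_j\le n^{-2}$ and that the intervals $J$ lie below those of all earlier stages. We tune each $J$ to its $\tau_j$, and call $(\tau_j-\rho_j,\tau_j+\rho_j)$ its *window*.

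If $1/b$ lies in this window, then Lemma 7 gives

$$\max\{\mathcal D_{2^{-j}}(b),\mathcal D_{2^{-j-n}}(b)\}\ge\frac{q^+b}2\Big[\Big(\min\{2\delta\tau_j,1\}-\frac3n\Big)\frac{1-2^{-n}}{1+2^{-n}}-\frac3n\Big].$$

If $1/b$ lies in infinitely many windows, then $n\to\infty$ and $\tau_j\to1/b$ along them, and (7) follows. For $d=1$, this is the case for every $b>0$.

For $d<1$, we use the mass transference principle of Beresnevich and Velani (2006). It concerns a sequence of intervals with radii $\rho_i\to0$. If almost every real number lies in infinitely many of the concentric intervals with radii $\rho_i^d$, then the points lying in infinitely many of the original intervals have infinite $\mathcal H^d$-measure in every open interval. We apply this to the windows together with their reflections in zero. A positive number lies in only finitely many reflected windows. Since $\tau\mapsto1/\tau$ is bi-Lipschitz on $[1,2]$, the result follows. ∎

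For $b\le2\delta$, the right-hand side of (7) is the trivial upper bound $q^+b/2$. Along a sequence of risk levels, the tail then provides asymptotically no smoothing at all.

**Remark 2** Take $q^-=0$ and the tail $\exp(-\sqrt x)$. Then $I_1=\infty$ and $(\log f_0)'(x)=O(|x|^{-1/2})$, so Corollary 1 is false for $\nu=1/2$. For every $\delta$-perturbation, (4) gives

$$\kappa_j\le2^j(1+2\delta)f_0\big(G_0(2^{-j})-2\delta\big)=O(h_j)=O(1/j).$$

So Assumption 1 cannot be weakened to $\kappa_j=O(1/j)$, whichever convex approximation is used.

### 4.4 The rate of convergence.

For $\omega_0$ itself, Theorem 2 of van Beesten (2017) gives $\mathcal E_\beta(b)=O(h^*(\beta))$. Under perturbations, at least a square root is lost in the worst case.

**Theorem 3** *Suppose that Assumption 2 holds. Let $0\le d<1$ and $\theta:=(1-d)/2$.*

*(a) If $I_d<\infty$, then for every bounded perturbation of $\omega_0$ and every $0<\theta'<\theta$, we have $\mathcal E_\beta(b)=O(h^*(\beta)^{\theta'})$ as $\beta\downarrow0$, for almost every $b$.*

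*(b) If $I_d=\infty$, which always holds for $d=0$, then for every $\delta>0$ there is a $\delta$-perturbation of $\omega_0$, with a density as in Remark 1, such that*

$$\limsup_{\beta\downarrow0}\frac{\mathcal D_\beta(b)}{h^*(\beta)^\theta}>0\qquad\text{for every }b>0.$$

**Proof.** (a) We use the dyadic decomposition of Rademacher and Menshov. Let $L_j:=\lceil\log_2(1/h_j)\rceil$, and let $\mathcal J_l$ be the partition of $J_j$ into $2^l$ equal intervals. Every interval in $J_j$ is a disjoint union of at most two members of each $\mathcal J_l$, $0\le l\le L_j$, and a remainder of measure at most $2^{-j}h_j$. Hence,

$$\sup_{J\subset J_j}|S_J|\le h_j+2\sum_{l=0}^{L_j}\Big(\sum_{J\in\mathcal J_l}|S_J|^2\Big)^{1/2}.$$

By (6), the norm of $M_j$ in $L^2(0,R)$ is at most $CL_j\sqrt{Rh_j}$ for every $R\ge1$. Applying this with $nR$ and substituting gives the same bound for $\tau\mapsto M_j(n\tau)$. Taking $N=2^{L_j}$ in the definition of $V_j$, we obtain $\int_0^RV_j^2\,d\tau\le CRh_jL_j^4$.

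Since $1-2\theta'>d$, it follows from (5) that $\sum_jh_j^{-2\theta'}\int_0^RV_j^2\,d\tau<\infty$. So $V_j(\tau)=O(h_j^{\theta'})$ for almost every $\tau$. Lemma 6 and (4) give the claim.

(b) Divide $J_j$ into $N_j:=\lceil h_j^{-\theta}\rceil$ equal pieces. Each piece $J=(\beta',\beta]$ satisfies

$$|G_0(J)|\le\frac C{N_jh_j},\qquad\frac{\beta-\beta'}{\beta+\beta'}\ge\frac1{4N_j}.$$

In stage $n$, we tune pieces to frequencies $\tau_0\in[1/n,n]$ with accuracy $\varepsilon=\frac16\min\{2\delta\tau_0,1\}$. Lemma 7 then applies on a window of radius $c_nN_jh_j$ around $\tau_0$, where $0<c_n\le1$ does not depend on $j$ or $\tau_0$.

The windows available from $J_j$ have total length at least $c_nN_j^2h_j\ge c_nh_j^d$. By (5), finitely many indices $j$, all beyond those of earlier stages, suffice to cover $[1/n,n]$ with windows. So every $1/b$ lies in infinitely many windows, and their centers $\tau_0$ tend to $1/b$. For each of these windows, Lemma 7 gives

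$$\max\{\mathcal D_\beta(b),\mathcal D_{\beta'}(b)\}\ge\frac{q^+b}2\Big[\frac{\min\{2\delta\tau_0,1\}}{8N_j}-\frac{3h_j}{\tau_0}\Big].$$

Since $\theta\le1/2$, this is eventually at least a positive constant times $h_j^\theta$. The claim follows from $h^*(\beta')\le h^*(\beta)\le h_j$. ∎

The table lists the consequences for two families of tails, with $\Lambda:=\log(1/\beta)$. The worst-case rates hold as upper bounds with an arbitrarily small loss in the exponent, and as lower bounds along a sequence of risk levels.

| Tail of $\omega_0$ | Bound without perturbation | Worst-case rate for almost every $b$ | Worst-case exceptional set |
|---|---|---|---|
| $x^{-a}$, $a>1$ | $\beta^{1/a}$ | $\beta^{1/(2a)}$ | dimension $0$ |
| $\exp(-x^\nu)$, $0<\nu<\frac12$ | $\Lambda^{-(1-\nu)/\nu}$ | $\Lambda^{-(1-2\nu)/(2\nu)}$ | dimension $\nu/(1-\nu)$ |
| $\exp(-x^\nu)$, $\frac12\le\nu<1$ | $\Lambda^{-(1-\nu)/\nu}$ | no convergence | all $b>0$ |

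Finally, we show that boundedness of the perturbation cannot be replaced by asymptotic equivalence of the tails. The latter is the notion of fat tails in Assumption 4 of van Beesten (2017).

**Example 1** Let $\omega_0$ be symmetric with $\mathbb P\{\omega_0>x\}=x^{-a}$ for large $x$, where $a>1$. We record $\omega_0$ with a slowly growing number of significant binary digits. That is, for $i\ge1$ we round values in $[2^i,2^{i+1})$ down to a multiple of $2^{g(i)}$, where $g(i):=i-\lfloor\frac13\log_2i\rfloor$. The relative change tends to zero, so the result $\omega$ has the same tail asymptotics. Nevertheless,

$$\limsup_{\beta\downarrow0}\mathcal D_\beta(b)\ge q^+b/2\qquad\text{for almost every }b .$$

To see this, consider the event that the $\lceil\log_2l\rceil$ binary digits of $\tau$ following position $l^2$ vanish. On each interval between consecutive integers, these events are independent and have probability at least $1/(2l)$. By the Borel–Cantelli lemma, for almost every $\tau$ the fractional part of $2^g\tau$ is at most $g^{-1/2}$ for infinitely many $g$.

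Fix such a $\tau=1/b$ and an integer $n\ge1$. The function $g(\cdot)$ is non-decreasing, takes every positive integer value, and satisfies $g(i)\ge i/2$. The values of $\omega$ in $[2^i,2^{i+n})$ are integer multiples of $2^{g(i)}$, with multipliers at most $2^ni^{1/3}$. So for infinitely many $i$, their products with $\tau$ lie modulo one in an interval of length $O(2^ni^{-1/6})$. Lemma 5 with $\beta=2^{-ai}$ and $\beta'=2^{-an}\beta$ yields

$$\limsup_{\beta\downarrow0}\mathcal D_\beta(b)\ge\frac{q^+b}2\cdot\frac{1-2^{-an}}{1+2^{-an}} .$$

Letting $n\to\infty$ proves the claim.

## 5 Discussion.

Heavy tails can make CVaR recourse models nearly convex without any smoothness of the distribution. Under Assumption 1 this holds for general mixed-integer recourse and almost every batch size. For simple integer recourse under Assumption 2, a vanishing hazard rate is enough for the unperturbed distribution. Robustness to bounded perturbations, for almost every batch size, requires exactly that the hazard rate be square integrable.

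The results have three limitations. First, they concern the CVaR term only; in a mean-CVaR objective, the error of the expected value term does not depend on $\beta$. Second, a statement about almost every batch size does not certify a given one, and Lemma 5 shows that $b=1$ is exceptional for integer demand. Third, the lower bounds concern the uniform error over all $z$, along a sequence of risk levels. They do not show that a particular first-stage problem is solved badly.

Two questions remain open. We have not determined rates or exceptional dimensions for models with several constraints. We also do not know whether the small loss in the exponent of Theorem 3(a) can be removed.
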